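# How Far the Mean and Variance of the Hessian Determine the Linear Stability of SGD: An Extremal Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Ma and E gave a sufficient condition for the mean-square linear stability of stochastic gradient descent (SGD) at an interpolating minimum. It uses only the mean $H$ and the variance matrix $\Sigma$ of the sample Hessians. We give a new sufficient condition and a new necessary condition in terms of the same two matrices. Once the number of samples exceeds an explicit bound depending on $(H,\Sigma)$, the first is exactly optimal among such conditions. The second is optimal up to a factor $1+1/B$ in the learning rate, where $B$ is the batch size. The largest possible gain over the original condition is a factor of about $\sqrt\kappa/2$, where $\kappa$ is the condition number of $H$. For rank-one sample Hessians, we find the optimal conditions in a large-batch limit.

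## 1 Introduction

An over-parameterized model has many global minima, and SGD is stable at only some of them. Deciding which ones involves a trade-off. The exact answer depends on a fourth-order tensor built from all the sample Hessians, while the quantities that one measures and interprets are much coarser.

Wu, Ma and E [11] proposed to summarize a minimum by the mean $H$ and the variance $\Sigma$ of its $n$ sample Hessians. The top eigenvalues of $H$ and $\Sigma^{1/2}$ are their *sharpness* and *non-uniformity*. They proved that an interpolating minimum is linearly stable in mean square, for learning rate $\eta$ and batch size $B$, if

$$\lambda_{\max}\{(I-\eta H)^2+\eta^2p\,\Sigma\}\le 1,\qquad p=\frac{n-B}{B(n-1)}\le\frac1B. \tag{1}$$

In one dimension (1) is also necessary. Ma and Ying [7] and Mulayoff and Michaeli [8] later characterized stability in every dimension, using the full tensor. This leaves a question about the original proposal. Given $H$ and $\Sigma$, which critical learning rates are possible? Equivalently, how far can (1) be improved without further information, and what is its best converse?

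We start from a two-dimensional example in which (1) loses an arbitrarily large factor, for two different reasons. We then associate with $(H,\Sigma)$ two numbers $\Lambda_-\le\Lambda_+$ and prove that the critical learning rate satisfies

$$\frac{2}{\Lambda_+}\le\eta^*\le(1+p)\frac{2}{\Lambda_-}.$$

For every pair $(H,\Sigma)$ and all sufficiently large $n$, we construct minima attaining every value in $[2/\Lambda_+,2/\Lambda_-]$. Finally we measure the two losses in (1), and treat rank-one Hessians.

## 2 Two Ways to Lose Information

Let $B=1$ and $0<\varepsilon<1/8$, and put

$$H=\operatorname{diag}(\varepsilon^2,1),\qquad v_\pm=\tfrac1{\sqrt2}(\pm\sqrt\varepsilon,1)^\top,\qquad \Sigma_0=\tfrac{1+\varepsilon}{4}\operatorname{diag}(\varepsilon,1).$$

Consider a random variable with mean $0$ and variance $1$:

$$\xi=\sqrt{N-1}\ \text{ with probability }1/N,\qquad \xi=-1/\sqrt{N-1}\ \text{ otherwise}. \tag{2}$$

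We compare three minima, whose sample Hessians are distributed as

$$\text{(I)}\ \ H+\xi v_+v_+^\top,\qquad \text{(II)}\ \ H+\xi v_\pm v_\pm^\top,\qquad \text{(III)}\ \ H+\xi\Sigma_0^{1/2}.$$

The sign in (II) is uniform and independent of $\xi$. For large $N$, all these Hessians are positive semidefinite. In all three cases (1) fails for $\eta>8\varepsilon$, and (III) is indeed unstable there. Yet (I) and (II) are stable at $\eta=1$.

**Intuitive explanation** In (III), the noise in the flat coordinate is proportional to that coordinate, so it feeds on itself. In (I) and (II), it is driven mostly by the steep coordinate, which is quickly damped. Condition (1) looks at a single step and misses this difference.

**Formal argument** In every case $\Sigma_{11}\ge\varepsilon/4$, so the $(1,1)$ entry of the matrix in (1) exceeds $1$ when $\eta>8\varepsilon$. In (III) the coordinates decouple, and this entry is the mean-square growth factor of the first one. For (I) and (II), stability at $\eta=1$ follows from Lemma 1 below, since every symmetric $X$ satisfies

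$$(v_\pm^\top Xv_\pm)^2\le \varepsilon^2X_{11}^2+2\varepsilon X_{12}^2+X_{22}^2\le 2\operatorname{tr}(HX^2)-\operatorname{tr}(HXHX).$$

The loss in (II) is unavoidable, because (II) and (III) have the same $H$ and $\Sigma$. The loss in (I) is avoidable. There $\Sigma$ has rank one, which forces every fluctuation to be a multiple of $v_+v_+^\top$. Thus *every* minimum with this $H$ and $\Sigma$ is stable at $\eta=1$.

## 3 Optimal Stability Conditions

Let $f=\frac1n\sum_{i=1}^n f_i$ with $n\ge2$. Throughout, a *minimum* is a point, taken to be $0$, that minimizes every $f_i$. We identify it with its sample Hessians $H_i\succeq0$. Any such family occurs, for instance with $f_i(x)=\frac12x^\top H_ix$. Put

$$H=\frac1n\sum_iH_i,\qquad D_i=H_i-H,\qquad \Sigma=\frac1n\sum_iD_i^2.$$

All $H_i$ vanish on $\ker H$. We therefore assume $H\ne0$ and work on its range, of dimension $d$, where $H\succ0$. Write $a=\lambda_{\max}(H)$, $\mu=\lambda_{\min}(H)$ and $s=\lambda_{\max}(\Sigma^{1/2})$.

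**Definition 1** (Linear stability [11]). Let $x_{t+1}=x_t-\frac\eta B\sum_{i\in\mathcal B_t}H_ix_t$, where the $\mathcal B_t$ are independent uniform $B$-subsets of $\{1,\dots,n\}$. The minimum is *stable* if there is a constant $C$ such that $\mathbb E|x_t|^2\le C|x_0|^2$ for all $t$ and $x_0$.

For a quadratic form $r$ on symmetric matrices, define

$$\Lambda[r]=\max_{X\succeq0,\ X\ne0}\frac{\operatorname{tr}(HXHX)+r(X)}{\operatorname{tr}(HX^2)}. \tag{3}$$

This is monotone and continuous in $r$, and $\Lambda[0]=a$. The following is the exact criterion of [7, 8] in variational form. A short proof is included in Appendix A.

**Lemma 1.** *Let $q(X)=\frac1n\sum_i\operatorname{tr}(D_iXD_iX)$ and $\Lambda=\Lambda[pq]$. Then $\Lambda\ge a$, and the minimum is stable if and only if $\eta\le\eta^*:=2/\Lambda$.*

### 3.1 The range of the critical learning rate

**Definition 2.** For $R\succeq0$ let

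$$\mathcal G_R(X)=\operatorname{tr}(R^{1/2}XR^{1/2}X),\qquad \mathcal M_R(X)=\frac{(\operatorname{tr}RX)^2}{\operatorname{tr}R},$$

with $\mathcal M_0=0$. Set $\Lambda_+=\Lambda[\mathcal G_{p\Sigma}]$ and $\Lambda_-=\Lambda[\mathcal M_{p\Sigma}]$.

**Theorem 1.**

*(a) Every minimum satisfies*

$$\Lambda_--pa\le\Lambda\le\Lambda_+ .$$

*In particular, $\Lambda_-\le(1+p)\Lambda$.*

*(b) Let $H\succ0$ and $\Sigma\succeq0$ be arbitrary $d\times d$ matrices. Suppose that $1\le B\le n$ and*

$$n\ge n_0:=\max\{d+2,\ (1+\sqrt{d+1}\,s/\mu)^2\}.$$

*Then every number in $[\Lambda_-,\Lambda_+]$ is the value of $\Lambda$ at some minimum with $n$ samples, mean $H$ and variance $\Sigma$. The value $\Lambda_+$ is already attained when $n\ge\max\{2,1+s^2/\mu^2\}$.*

*(c) For every fixed $B$ there is a sequence of minima with $H=I$ along which $\Lambda\to1$ and $\Lambda_-\to1+1/B$. Thus the coefficient of $pa$ in (a) cannot be reduced.*

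The proof is in Appendix A.

Suppose $n\ge n_0$, and consider any valid test that uses only $(H,\Sigma,n,B)$. By (b), it cannot certify stability for any $\eta>2/\Lambda_+$, and it cannot certify instability for any $\eta\le2/\Lambda_-$. Part (a) reaches the first limit exactly, and the second up to the factor $1+p$.

Both conditions have explicit forms, derived in Appendices A.1 and A.4. The sufficient condition $\eta\Lambda_+\le2$ reads

$$\lambda_{\max}\{(I-\eta H)\otimes(I-\eta H)+\eta^2p\,\Sigma^{1/2}\otimes\Sigma^{1/2}\}\le1, \tag{4}$$

where the operator acts on symmetric matrices. Next, choose a basis in which $H=\operatorname{diag}(h_j)$. When $\eta a<2$, the condition $\eta\Lambda_-\le2$ reads

$$\eta p\sum_{j,k}\frac{\Sigma_{jk}^2}{h_j+h_k-\eta h_jh_k}\le\operatorname{tr}\Sigma. \tag{5}$$

So for $B<n$, stability at $\eta$ implies (5) with $\eta$ replaced by $\eta/(1+p)$.

### 3.2 Some remarks

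**Maximum and average** Suppose also that $\Sigma=\operatorname{diag}(\sigma_j)\neq0$. The one-dimensional test in direction $j$ is $\eta p\sigma_j/(h_j(2-\eta h_j))\le1$. Condition (1) asks that the largest of these ratios be at most $1$. Condition (5) asks the same of their average with weights $\sigma_j$. Whenever this average test is passed, some stable minimum has these two matrices, provided $n\ge n_0$.

**The number of samples** The bound $n\ge n_0$ is needed only for optimality. The conditions are valid for every $n$, but we do not claim that they are optimal for smaller $n$. The number of parameters is unrestricted, since $\ker H$ can have any dimension.

## 4 Comparison with the Original Condition

Condition (1) is equivalent to $\eta\Lambda_0\le2$, where

$$\Lambda_0=\max_{u\ne0}\frac{u^\top(H^2+p\Sigma)u}{u^\top Hu}. \tag{6}$$

The avoidable loss in (1) is $\Lambda_0/\Lambda_+$. The remaining loss is $\Lambda_+/\Lambda$. The theorems of this section are proved in Appendices B and C.

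### 4.1 The condition number governs the avoidable loss

**Theorem 2.** *Let $H\succ0$, $p>0$, $\kappa=a/\mu$ and $K=(\kappa+1)/(2\sqrt\kappa)$.*

*(a) We have $\Lambda_+\le\Lambda_0$. Equality holds if and only if the maximum in (6) is attained at a common eigenvector of $H$ and $\Sigma$.*

*(b) We have $K\le\sup_{\Sigma\succeq0}\Lambda_0/\Lambda_+\le K+1$.*

Hence (4) strictly improves (1) whenever $H$ and $\Sigma$ have no common eigenvector. This is the generic case for $d\ge2$.

### 4.2 Higher matrix moments do not reduce the worst-case loss

**Theorem 3.** *Let $H\succ0$, $B\ge1$ and $\Gamma=\frac12\big(1+\sqrt{\operatorname{tr}H/\mu}\big)$. Every minimum with mean Hessian $H$ satisfies $\Lambda\le\Lambda_0\le\Gamma\Lambda$.*

*Conversely, for every $\delta>0$ there are two minima with mean Hessian $H$ whose critical learning rates have ratio greater than $\Gamma-\delta$. They have the same $n$, and the same matrix $\frac1n\sum_iD_i^k$ for every $k\ge1$.*

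So $\Gamma$ is exactly the worst-case factor to within which $(H,\Sigma)$ determines $\eta^*$. For each $H$, condition (1) already achieves this worst-case factor, although it can be improved on individual instances.

### 4.3 Rank-one Hessians lead to the harmonic mean

In a basis where $R=\operatorname{diag}(\rho_j)\succ0$,

$$\operatorname{tr}(RX^2)=\sum_{j,k}\frac{\rho_j+\rho_k}{2}X_{jk}^2,\qquad \mathcal G_R(X)=\sum_{j,k}\sqrt{\rho_j\rho_k}\,X_{jk}^2.$$

Thus (1) bounds the noise by arithmetic means, and (4) bounds it by geometric means. For a model with scalar output and square loss, each $H_i$ has rank at most one at a point of zero loss. In that case one can pass to harmonic means:

$$\mathcal H_R(X)=\sum_{j,k}\frac{2\rho_j\rho_k}{\rho_j+\rho_k}X_{jk}^2.$$

**Theorem 4.**

*(a) If every $H_i$ has rank at most one, then*

$$\Lambda\le\max_{X\succeq0,\ X\ne0}\frac{(1-p)\operatorname{tr}(HXHX)+p\,\mathcal H_{H^2+\Sigma}(X)}{\operatorname{tr}(HX^2)}.$$

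*(b) Fix $H,R\succ0$. Consider all sequences of minima and batch sizes with mean Hessian $H$, $p\to0$ and $p\Sigma\to R$. The possible limits of $\Lambda$ form exactly the interval $\big[\Lambda[\mathcal M_R],\Lambda[\mathcal G_R]\big]$. If all sample Hessians are required to have rank at most one, they form exactly $\big[\Lambda[\mathcal M_R],\Lambda[\mathcal H_R]\big]$.*

For $B\ll n$, the limit in (b) keeps $s$ of order $\sqrt B$, which is the scale of the diagram in [11].

## 5 Related Work and Discussion

Défossez and Bach [4] introduced the matrix-valued step-size condition for least squares with $B=1$. They observed that it improves the condition of Bach and Moulines [3], which is (1) in that setting. Ma and Ying [7] and Mulayoff and Michaeli [8] obtained exact criteria for mini-batch SGD. So it was known that (1) is conservative, but these improvements use more information than $(H,\Sigma)$.

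The closest necessary condition is the trace bound of [8]. In our notation it states that $\Lambda\ge(\operatorname{tr}H^2+p\operatorname{tr}\Sigma)/\operatorname{tr}H$. For rank-one Hessians and $B=1$, it implies the bound $\operatorname{tr}H\le2/\eta$ of [4, 12]. It is the case $X=I$ of inequality (8) below, and it can be weaker than Theorem 1 by an unbounded factor. For example, when $H=I$ and $\Sigma=s^2e_1e_1^\top$, it gives $1+ps^2/d$, while Theorem 1 gives $1+p(s^2-1)$.

Other instability tests use additional statistics. These include the curvature variance along the top eigenvector [8], noise alignment [13], coherence [5] and batch sharpness [2]. Our optimality statements do not apply to them.

**Sources of the techniques** The inequality $q\le\mathcal G_\Sigma$ is a form of the concavity theorem of Wigner and Yanase [10] and Lieb [6]. Our proof follows the geometric-mean argument of Ando [1]. For a single fixed $X$, the extremal rank-one decompositions in Lemmas 3 and 4 are the concave and convex roofs of the quantum variance, due to Tóth and Petz [9] and Yu [14]. The constant $K$ is familiar from Kantorovich's inequality, and the centering step in Theorem 3 is that of Buzano's inequality.

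Two further ingredients are needed here. The first is the dimension-free lower bound (8), where Cauchy–Schwarz does not apply because $q$ can be indefinite. The second is a Perron–Frobenius argument that makes one decomposition work for all $X$ simultaneously.

**Scope** All results concern mean-square stability of the linearized dynamics. Stability in probability can behave differently [15]. Our extremal examples use rare samples of large curvature, so tail assumptions may allow better conditions. At a fixed batch size, we locate the least possible $\Lambda$ only within $[\Lambda_--pa,\Lambda_-]$.

## 6 Conclusion

With enough samples, (4) is the best sufficient condition for stability that the mean and variance of the Hessian can supply. Condition (5) gives the best necessary one, up to a factor $1+p$. For learning rates in $(2/\Lambda_+,2/\Lambda_-]$, stable and unstable minima share the same two matrices. A criterion that separates them must use further information about the samples.

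## A Proof of Theorem 1

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Let $A=H_i$ and $D=D_i$ for a uniform random index $i$. The bilinear form associated with $q$ is $q(X,Y)=\mathbb E\operatorname{tr}(DXDY)$.

### A.1 Proof of Lemma 1

Let $\hat H$ be the average Hessian of a random batch. Since $\sum_iD_i=0$,

$$\mathbb E[\hat HX\hat H]-HXH=\frac1{B^2}\Big(\frac Bn-\frac{B(B-1)}{n(n-1)}\Big)\sum_iD_iXD_i=p\,\mathbb E[DXD].$$

Hence $\mathbb Ex_tx_t^\top=\Phi^t(x_0x_0^\top)$, where

$$\Phi(X)=(I-\eta H)X(I-\eta H)+\eta^2p\,\mathbb E[DXD].$$

The matrices $x_0x_0^\top$ span the symmetric matrices, on which $\Phi$ is self-adjoint. So stability is equivalent to $\|\Phi\|\le1$.

The map $\Phi$ preserves the positive semidefinite cone. Splitting $X$ into its positive and negative parts gives

$$|\langle X,\Phi X\rangle|\le\langle|X|,\Phi|X|\rangle. \tag{7}$$

Thus $\|\Phi\|=\lambda_{\max}(\Phi)$, and this is at most $1$ exactly when $\langle X,\Phi X\rangle\le\langle X,X\rangle$ for all $X\succeq0$. Expanding gives $\eta\Lambda\le2$. Also $q\ge0$ on the cone, so $\Lambda\ge a$. ∎

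The same argument, with $\Sigma^{1/2}X\Sigma^{1/2}$ in place of $\mathbb E[DXD]$, shows that (4) is equivalent to $\eta\Lambda_+\le2$.

### A.2 The upper bound in (a)

Let $S=(\Sigma+\varepsilon I)^{1/2}$ with $\varepsilon>0$. On the space of all $d\times d$ matrices, define the self-adjoint operators

$$\mathcal CX=\mathbb E[DXD],\qquad \mathcal PX=SX,\qquad \mathcal QX=XS.$$

The last two are positive definite and commute. By Cauchy–Schwarz,

$$|\langle Z,\mathcal CX\rangle|=|\mathbb E\langle DZ,XD\rangle|\le\|SZ\|_F\|XS\|_F.$$

So $\|\mathcal P^{-1}\mathcal C\mathcal Q^{-1}\|\le1$. Conjugating this operator by $\mathcal P^{1/2}\mathcal Q^{-1/2}$ gives $(\mathcal{PQ})^{-1/2}\mathcal C(\mathcal{PQ})^{-1/2}$. The latter is self-adjoint and has spectral radius at most $1$, so $\mathcal C\preceq\mathcal{PQ}$. Letting $\varepsilon\to0$ yields $q\le\mathcal G_\Sigma$, and hence $\Lambda\le\Lambda_+$.

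### A.3 The lower bound in (a)

We may assume $\Sigma\ne0$. Fix $X\succeq0$ and let $t=\operatorname{tr}(\Sigma X)/\operatorname{tr}\Sigma\ge0$. We prove

$$q(X)\ge\mathcal M_\Sigma(X)-a\operatorname{tr}\big(H(X^2-t^2I)_+\big), \tag{8}$$

where the subscript denotes the positive part. Since $(X^2-t^2I)_+\preceq X^2$, inserting (8) in (3) gives $\Lambda\ge\Lambda_--pa$.

Write $X-tI=U-V$, where $U=(X-tI)_+$ and $0\preceq V\preceq tI$. As $q(X,I)=\operatorname{tr}(\Sigma X)$ and $q(I)=\operatorname{tr}\Sigma$,

$$q(X)-\mathcal M_\Sigma(X)=q(X-tI)=q(U)+q(V)-2q(U,V). \tag{9}$$

The cross term satisfies

$$q(U,V)=\mathbb E\operatorname{tr}(AUAV)-\operatorname{tr}(HUHV)\le\mathbb E\operatorname{tr}(AUAV).$$

Fix a value of $A$. By the polar decomposition of $V^{1/2}A^{1/2}$, there is an orthogonal matrix $O$ with $A^{1/2}VA^{1/2}=O^\top V^{1/2}AV^{1/2}O$. Put $P=OA^{1/2}UA^{1/2}O^\top\succeq0$. Then

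$$\operatorname{tr}(AUAV)=\langle P,V^{1/2}HV^{1/2}\rangle+\langle P,V^{1/2}DV^{1/2}\rangle.$$

Because $V^{1/2}HV^{1/2}\preceq atI$, the first term is at most $at\operatorname{tr}P=at\operatorname{tr}(AU)$. The second is at most

$$\tfrac12\|P\|_F^2+\tfrac12\|V^{1/2}DV^{1/2}\|_F^2=\tfrac12\operatorname{tr}(AUAU)+\tfrac12\operatorname{tr}(DVDV).$$

Taking expectations and using $\mathbb E\operatorname{tr}(AUAU)=\operatorname{tr}(HUHU)+q(U)$, we obtain

$$2q(U,V)\le2at\operatorname{tr}(HU)+\operatorname{tr}(HUHU)+q(U)+q(V).$$

Now $\operatorname{tr}(HUHU)\le a\operatorname{tr}(HU^2)$ and $U^2+2tU=(X^2-t^2I)_+$. Substituting in (9) proves (8).

### A.4 The constructions in (b)

For a finite family $\mathbf K=(K_j)$ of positive semidefinite matrices, let $r_{\mathbf K}(X)=\sum_j\operatorname{tr}(K_jXK_jX)$. We first turn such a family into a minimum.

**Lemma 2.** *Let $K_1,\dots,K_m\succeq0$ satisfy $\sum_jK_j^2=\Sigma$. Suppose that $n\ge m+1$ and $\sqrt n\ge1+\sqrt m\,s/\mu$. Then some minimum with $n$ samples has mean $H$, variance $\Sigma$ and $q=r_{\mathbf K}$.*

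*Proof.* Put $c=1/(\sqrt n-1)$. For $j\le m$, define $\xi_{ij}=\sqrt n\,\delta_{ij}-c$ when $i<n$, and $\xi_{nj}=1$. Since $(n-1)c=\sqrt n+1$,

$$\sum_i\xi_{ij}=0,\qquad \sum_i\xi_{ij}\xi_{ik}=n\delta_{jk}-2\sqrt n\,c+(n-1)c^2+1=n\delta_{jk}.$$

So the matrices $H_i=H+\sum_j\xi_{ij}K_j$ have the required mean, variance and form $q$. For a unit vector $u$, we have $|\sum_jK_ju|^2\le m\sum_j|K_ju|^2\le ms^2$. Therefore

$$H_i\succeq H-c\sum_jK_j\succeq(\mu-c\sqrt m\,s)I\succeq0.\qquad∎$$

We next rewrite $\Lambda[\mathcal M_R]$ for a nonzero $R\succeq0$. For $\lambda>a$, let

$$\mathcal LX=\tfrac\lambda2(HX+XH)-HXH.$$

Then $\Lambda[r]\le\lambda$ means that $r(X)\le\langle X,\mathcal LX\rangle$ for all $X\succeq0$.

With $\eta=2/\lambda$ and $J=I-\eta H$, we have $\|J\|<1$ and $\eta^2\mathcal LX=X-JXJ$. So $\mathcal L$ is positive definite, and its inverse $\mathcal L^{-1}X=\eta^2\sum_{k\ge0}J^kXJ^k$ preserves the cone. By Cauchy–Schwarz, the ratio $\langle R,X\rangle^2/\langle X,\mathcal LX\rangle$ is largest at $X=\mathcal L^{-1}R\succeq0$. Hence

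$$\Lambda[\mathcal M_R]\le\lambda\iff\langle R,\mathcal L^{-1}R\rangle\le\operatorname{tr}R. \tag{10}$$

For $R=p\Sigma$, this is (5).

**Lemma 3.** *For every nonzero $R\succeq0$, there are $K_1,\dots,K_d\succeq0$ of rank at most one such that $\sum_jK_j^2=R$ and $\Lambda[r_{\mathbf K}]=\Lambda[\mathcal M_R]$.*

*Proof.* Consider any family of $d$ positive semidefinite matrices of rank at most one whose squares sum to $R$. Omitting zero terms, write $K_j=v_jv_j^\top/|v_j|$, so that $\sum_jv_jv_j^\top=R$. By Cauchy–Schwarz,

$$r_{\mathbf K}(X)=\sum_j\langle K_j,X\rangle^2=\sum_j\frac{(v_j^\top Xv_j)^2}{|v_j|^2}\ge\mathcal M_R(X).$$

These families form a compact set. It therefore suffices, for each $\lambda>\Lambda[\mathcal M_R]$, to find one with $\Lambda[r_{\mathbf K}]\le\lambda$. Note that such a $\lambda$ exceeds $a$.

Let $Y=\mathcal L^{-1}R$ and $t=\langle R,Y\rangle/\operatorname{tr}R$. By (10), $t\le1$. The matrix $R^{1/2}(Y-tI)R^{1/2}$ has trace zero, so it has zero diagonal in some orthonormal basis $(o_j)$. Indeed, a traceless quadratic form vanishes at some unit vector, and one can continue by induction on the orthogonal complement.

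Take $v_j=R^{1/2}o_j$, again omitting zero vectors. Then $\sum_jv_jv_j^\top=R$ and $v_j^\top Yv_j=t|v_j|^2$ for every $j$.

Let $G_{jk}=\langle K_j,\mathcal L^{-1}K_k\rangle$. These entries are nonnegative, because $\mathcal L^{-1}$ preserves the cone. Since $\sum_k|v_k|K_k=R$,

$$\sum_kG_{jk}|v_k|=\langle K_j,Y\rangle=t|v_j|.$$

For a nonnegative matrix, the eigenvalue of a strictly positive eigenvector is the spectral radius. Thus $\lambda_{\max}(G)=t$. As $G$ is the Gram matrix of the matrices $\mathcal L^{-1/2}K_j$, we conclude that

$$\sum_j\langle K_j,X\rangle^2\le t\,\langle X,\mathcal LX\rangle$$

for all symmetric $X$. Hence $\Lambda[r_{\mathbf K}]\le\lambda$. ∎

We can now prove (b). First take sample Hessians $H+\xi\Sigma^{1/2}$, with $\xi$ as in (2) and $N=n$. They are positive semidefinite when $n\ge1+s^2/\mu^2$, and they have $q=\mathcal G_\Sigma$. So they attain $\Lambda_+$. This also settles the case $p\Sigma=0$, in which $\Lambda_-=\Lambda_+=a$.

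Otherwise take $K_1,\dots,K_d$ from Lemma 3 with $R=p\Sigma$. For $\theta\in[0,1]$, apply Lemma 2 to the $d+1$ matrices

$$\sqrt\theta\,\Sigma^{1/2},\qquad \sqrt{(1-\theta)/p}\,K_j\quad(1\le j\le d).$$

The resulting minimum has $\Lambda=\Lambda[\theta\mathcal G_{p\Sigma}+(1-\theta)r_{\mathbf K}]$. This is continuous in $\theta$. It equals $\Lambda_-$ at $\theta=0$ and $\Lambda_+$ at $\theta=1$, so every intermediate value occurs.

### A.5 The example in (c)

Work in $\mathbb R^{m+1}$ with basis $e_0,\dots,e_m$. Let $\Pi=I-e_0e_0^\top$ and $\beta=m^{1/8}$. Take the $n=2m$ positive semidefinite matrices

$$(e_0\pm\beta e_j)(e_0\pm\beta e_j)^\top+(1-\beta^2/m)\Pi,\qquad 1\le j\le m.$$

Their mean is $I$, and their fluctuations are

$$\pm\beta(e_0e_j^\top+e_je_0^\top)+\beta^2(e_je_j^\top-\Pi/m).$$

Averaging over the sign removes the cross terms. So for $X\succeq0$,

$$q(X)\le\frac{2\beta^2}m\sum_{j\ge1}(X_{00}X_{jj}+X_{0j}^2)+\frac{\beta^4}m\sum_{j\ge1}X_{jj}^2\le\Big(\frac{\beta^2}{\sqrt m}+\frac{\beta^2+\beta^4}m\Big)\|X\|_F^2.$$

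Thus $\Lambda\to1$ as $m\to\infty$. On the other hand, $\Sigma_{00}=\beta^2$ and $\operatorname{tr}\Sigma\le2\beta^2+\beta^4$. Testing with $X=e_0e_0^\top$ and using (a) gives

$$1+p\,\frac{\beta^2}{\beta^2+2}\le\Lambda_-\le\Lambda+p.$$

Since $p\to1/B$, we get $\Lambda_-\to1+1/B$. ∎

## B Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

Put $S=(p\Sigma)^{1/2}$.

**(a)** For symmetric $M$ and $X$, we have $\operatorname{tr}(MXMX)=\operatorname{tr}(M^2X^2)-\frac12\|MX-XM\|_F^2$. Hence

$$\operatorname{tr}(HXHX)+\operatorname{tr}(SXSX)\le\operatorname{tr}((H^2+p\Sigma)X^2)\le\Lambda_0\operatorname{tr}(HX^2),$$

which gives $\Lambda_+\le\Lambda_0$.

If equality holds, some $X\ne0$ commutes with $H$ and has its range in the kernel of $\Lambda_0H-H^2-p\Sigma\succeq0$. This range is $H$-invariant, so it contains an eigenvector $u$ of $H$. Then $p\Sigma u=(\Lambda_0H-H^2)u$. So $u$ is also an eigenvector of $\Sigma$, and it attains (6). Conversely, given such a $u$, take $X=uu^\top$.

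**(b)** The case $d=1$ follows from (a), so let $d\ge2$. We begin with a computation in the plane. For $h_1,h_2>0$ and $v\in\mathbb R^2$, put

$$T=\sum_{j,k}\frac{2v_j^2v_k^2}{h_j+h_k},\qquad W=|v|^2\sum_j\frac{v_j^2}{h_j},\qquad c=\frac{h_1+h_2}{2\sqrt{h_1h_2}},\qquad \alpha_j=\frac{v_j^2}{\sqrt{h_j}}.$$

Then $T=\alpha_1^2+\alpha_2^2+2\alpha_1\alpha_2/c$ and $W=\alpha_1^2+\alpha_2^2+2c\,\alpha_1\alpha_2$. Therefore

$$cT-W=(c-1)(\alpha_1-\alpha_2)^2\ge0. \tag{11}$$

For the upper bound, take any $u$ with $Su\ne0$, and let $v=Su/\sqrt{u^\top Su}$. Then $vv^\top\preceq S$ and $vv^\top u=Su$. Choose a plane containing $u$ and $v$, and diagonalize the compression of $H$ to that plane. Its eigenvalues $h_1,h_2$ lie in $[\mu,a]$, so $c\le K$.

Define $X_{jk}=2v_jv_k/(h_j+h_k)$ on the plane, and extend $X$ by zero. Then $X\succeq0$ and $v^\top Xv=\operatorname{tr}(HX^2)=T$. Since $vv^\top\preceq S$,

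$$T^2=(v^\top Xv)^2\le\operatorname{tr}(SXSX)\le\Lambda_+T.$$

By Cauchy–Schwarz and (11),

$$p\,u^\top\Sigma u=|v|^2(v^\top u)^2\le W\,u^\top Hu\le K\Lambda_+\,u^\top Hu.$$

The resulting inequality is trivial when $Su=0$. Thus $\Lambda_0\le a+K\Lambda_+\le(K+1)\Lambda_+$.

For the lower bound, use orthonormal eigenvectors $e_1,e_2$ of $H$ with eigenvalues $h_1=\mu$ and $h_2=a$. Let $v=\mu^{1/4}e_1+a^{1/4}e_2$, so that $W=KT$ by (11). Choose $\Sigma$ with $S=\tau vv^\top$. Testing (6) with $u=H^{-1}v$ gives $\Lambda_0\ge\tau^2W$. Cauchy–Schwarz gives $(v^\top Xv)^2\le T\operatorname{tr}(HX^2)$, so $\Lambda_+\le a+\tau^2T$. Now let $\tau\to\infty$. ∎

### B.2 Proof of Theorem 3

We have already shown $\Lambda\le\Lambda_+\le\Lambda_0$; if $p=0$, all three equal $a$. On symmetric matrices, define

$$b(X,Y)=(1-p)\operatorname{tr}(HXHY)+p\,\mathbb E\operatorname{tr}(AXAY),\qquad \ell(X,Y)=\tfrac12\operatorname{tr}(H(XY+YX)).$$

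The form $\ell$ is an inner product, and $b$ is positive semidefinite because $A\succeq0$. The argument for (7) gives $b(X,X)\le b(|X|,|X|)\le\Lambda\ell(X,X)$. So $b-\frac\Lambda2\ell$ has norm at most $\Lambda/2$ with respect to $\ell$. Evaluating it at $(I,uu^\top)$, with $|u|=1$, gives

$$u^\top(H^2+p\Sigma)u\le\frac\Lambda2\Big(u^\top Hu+\sqrt{\operatorname{tr}H\cdot u^\top Hu}\Big)\le\Gamma\Lambda\,u^\top Hu.$$

Hence $\Lambda_0\le\Gamma\Lambda$.

For the converse, let $H=\operatorname{diag}(h_j)$ with $h_1=\mu$, and let $w$ be a positive rational probability vector. Take sample Hessians $H+\tau\xi uu^\top$, where $\xi$ is as in (2) with $N\ge1+\tau^2/\mu^2$. The unit vector $u$ is independent of $\xi$ and has one of two laws:

1. $u=e_j$ with probability $w_j$.
2. $u=(\pm\sqrt{w_j})_j$, with independent uniform signs.

In both cases $\mathbb ED^k=\tau^k\,\mathbb E[\xi^k]\operatorname{diag}(w)$ for all $k\ge1$. All probabilities are rational, so both laws can be realized with a common number of samples $n\ge2B$. Then $p\ge1/(2B)$.

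For the first minimum, testing with $X=e_1e_1^\top$ gives $\Lambda\ge p\tau^2w_1/\mu$. For the second, put $t=\sum_jw_j^2/h_j$. For $j\ne k$, we have $4w_jw_k\le(w_j+w_k)^2\le t(h_j+h_k)$. Applying Cauchy–Schwarz to the diagonal terms as well,

$$\mathbb E(u^\top Xu)^2=\Big(\sum_jw_jX_{jj}\Big)^2+2\sum_{j\ne k}w_jw_kX_{jk}^2\le t\operatorname{tr}(HX^2).$$

So the second minimum has $\Lambda\le a+p\tau^2t$. As $\tau\to\infty$, the ratio of the two bounds tends to $w_1/(\mu t)$.

Finally, let $\gamma=\sqrt{\operatorname{tr}H/\mu}$ and $z=\mu\gamma(1+\gamma)$. The probability vector with $w_1=\mu(1+\gamma)/z$ and $w_j=h_j/z$ for $j\ge2$ has $t=2/z$. Hence it has $w_1/(\mu t)=\Gamma$. Approximating it by rational probability vectors completes the proof. ∎

## C Proof of Theorem 4

The following lemma is the theorem of Yu [14], conjectured in [9]. We give a proof over the reals.

**Lemma 4.** *Let $R\succ0$ and let $X$ be symmetric. If $R=\sum_lv_lv_l^\top$ with $v_l\ne0$, then $\sum_l(v_l^\top Xv_l)^2/|v_l|^2\le\mathcal H_R(X)$. Equality holds for some decomposition with $d$ terms.*

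*Proof.* In a basis where $R=\operatorname{diag}(\rho_j)$, let $Z_{jk}=2\rho_jX_{jk}/(\rho_j+\rho_k)$. Since $Z+Z^\top=2X$,

$$\sum_l\frac{(v_l^\top Xv_l)^2}{|v_l|^2}=\sum_l\frac{(v_l^\top Zv_l)^2}{|v_l|^2}\le\sum_l|Zv_l|^2=\operatorname{tr}(ZRZ^\top)=\mathcal H_R(X).$$

The matrix $R^{-1/2}ZR^{1/2}$ is symmetric. Let $(o_l)$ be an orthonormal eigenbasis for it. The vectors $v_l=R^{1/2}o_l$ decompose $R$ and are eigenvectors of $Z$, so they give equality. ∎

**(a)** Write $H_i=g_ig_i^\top$. Apply Lemma 4 to the nonzero vectors among $|g_i|g_i/\sqrt n$, which decompose $H^2+\Sigma$. This gives $q(X)+\operatorname{tr}(HXHX)\le\mathcal H_{H^2+\Sigma}(X)$, and (a) follows from (3).

**(b)** The forms $\mathcal M_R$, $\mathcal G_R$ and $\mathcal H_R$ are homogeneous of degree one and continuous in $R\succ0$. So Theorem 1(a) and part (a) above show that all limits lie in the stated intervals.

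Without a rank restriction, let $B\to\infty$, and take $\Sigma=BR$ and $n\ge\max\{n_0,B^2\}$. Then $p\Sigma\to R$, and Theorem 1(b) produces every point of the first interval as a limit.

For the rank-one case, Lemma 3 gives a rank-one family $\mathbf K'$ whose squares sum to $R$, with $\Lambda[r_{\mathbf K'}]=\Lambda[\mathcal M_R]$. Apply Lemma 4 at a matrix $X$ attaining $\Lambda[\mathcal H_R]$. This gives another such family $\mathbf K''$, with $\Lambda[r_{\mathbf K''}]=\Lambda[\mathcal H_R]$.

Let $\mathbf K=(\sqrt{1-\theta}\,\mathbf K',\sqrt\theta\,\mathbf K'')$, a family of $2d$ matrices whose squares sum to $R$. By continuity, we can choose $\theta\in[0,1]$ so that $\Lambda[r_{\mathbf K}]$ is any prescribed point of the second interval.

Let $n=2d+dN$ and $B=\lfloor\sqrt n\rfloor$. As $N\to\infty$, we have $p\to0$ and $np\to\infty$. So for large $N$, there is a spectral decomposition

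$$H-(np)^{-1/2}\sum_jK_j=\sum_{l=1}^d\lambda_lu_lu_l^\top,\qquad 0<\lambda_l\le a.$$

As sample Hessians, take the $2d$ matrices $\sqrt{n/p}\,K_j$, together with $N$ copies of each $\frac nN\lambda_lu_lu_l^\top$. All have rank at most one, and their mean is exactly $H$. Those of the second kind have norm at most $3da$. Therefore

$$p\Sigma=R+O(p),\qquad p\,q(X)=r_{\mathbf K}(X)+O(p)\|X\|_F^2.$$

It follows that $\Lambda\to\Lambda[r_{\mathbf K}]$. ∎
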